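# The Sum of Tag Probabilities Is a Minimax Path Score for Weakly Dependent Taggers

Claude

*Autonomous unpublished manuscript*

## Abstract

The text chunker of Zhang, Damerau and Johnson (2002) scores a tag sequence by adding its conditional probabilities, where most taggers multiply them. The rule comes from a mean-field heuristic, and we determine how far it can be improved. Suppose that changing one tag moves the later conditional distributions by at most $a<1$ in summed total variation. Then the sequence with the largest sum has at most $(1+a)/(1-a)$ times the least possible expected number of wrong tags. Our main result is a matching lower bound. When the tag set and the model's memory may grow, no deterministic rule that ranks sequences by their tags and their own conditional probabilities has a smaller worst-case factor. For first-order chains with large tag sets we prove the lower bound $1/(1-a)$. By comparison, for fixed $a>0$ and $T$ tags, the most probable sequence has a worst-case factor of order $\log T$. We also show that a deterministic left-to-right decoder keeping $k$ prefixes can have a bounded factor if $a<k/(k+1)$, and cannot if $a>k/(k+1)$.

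## 1. Introduction

Many language processing systems label a text one token at a time. A classifier supplies the probability of each tag given the text and the earlier tags, and a decoder turns these local probabilities into a complete sequence. Usually the decoder assigns a score to each candidate sequence and searches for the best one.

The customary score is the product of the local probabilities. However, a tagger is often judged by its number of wrong tags, which the product does not minimize. Zhang et al. (2002) therefore used the *sum* of the local probabilities in their Winnow-based chunker. They obtained it as a mean-field approximation to the expected number of correct tags, without an error bound. Sums of classifier probabilities also appear in Punyakanok and Roth (2001).

The weakness of the product has since been studied in several settings. Dembczyński et al. (2012) bound the additive Hamming regret of the joint mode in multi-label classification. Lember and Koloydenko (2014) study decoders that interpolate between the joint mode and the marginal modes. For text generation, Eikema and Aziz (2020) document the inadequacy of the mode, and Meister et al. (2020) propose other scores built from the probabilities along a candidate. Trauger and Tewari (2025) examine which decoders are consistent for which losses, and Pachet and Roy (2026) prove that finding the mode is NP-hard. We know of no earlier work that identifies the best approximation ratio available from scoring candidates by their local probabilities.

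In this paper we find that ratio for weakly dependent models, in which a tag has total influence at most $a<1$ on the later conditional distributions. Taken over all tag sets and sentence lengths, it equals $(1+a)/(1-a)$, and the plain sum attains it. The upper bound is a short contraction argument. The main contribution is the lower bound. It covers every deterministic ranking of candidates by their tags and the conditional probabilities of those tags. The ranking need not be additive, monotone or continuous, and it may be tuned to $a$.

Zhang et al. made a second approximation to save computation: they evaluated the classifiers in only one context per position. We also examine the cost of such a restriction. For deterministic left-to-right decoders with $k$ contexts per position, bounded and unbounded ratios are separated by the threshold $a=k/(k+1)$.

Section 2 defines risk and influence, and Section 3 formulates decoding as ranking. Section 4 presents the matching bounds. Section 5 treats decoders with few evaluations, Section 6 compares the methods, and Section 7 lists remaining questions. The appendices contain the formal statements and proofs.

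## 2. Tagging Risk and the Influence of a Tag

We fix a text of $m$ tokens and omit it from the notation. There are $T\ge2$ tags. A *model* specifies a distribution $P_i(\cdot\mid t)$ on tags for every position $i$ and every sequence $t$. This distribution depends only on $t_1,\dots,t_{i-1}$.

Let $Y$ be a sequence generated by the model, and let $\mu_i$ be the distribution of $Y_i$. Writing $d$ for Hamming distance, we define the risk

$$R(t)=E\,d(t,Y)=\sum_{i=1}^m\bigl(1-\mu_i(t_i)\bigr),\qquad R^*=\min_tR(t).$$

A decoder has *ratio* at most $\rho$ on a class of models if its output $\hat t$ always satisfies $R(\hat t)\le\rho R^*$.

Let $\mathrm{TV}$ denote total variation distance. A model has *influence at most $a$* if

$$\sum_{i=1}^m\mathrm{TV}\bigl(P_i(\cdot\mid t),P_i(\cdot\mid t')\bigr)\le a\,d(t,t')\qquad\text{for all }t,t'.\tag{1}$$

It suffices to check pairs that differ in one position. This condition is of the type introduced by Dobrushin (1970). For a first-order Markov chain, it says that any two rows of a transition matrix are within distance $a$. It does not restrict dependence on the text.

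## 3. Decoding as a Ranking Problem

The *profile* of a candidate $t$ is the vector $p(t)$ with entries $p_i(t)=P_i(t_i\mid t)$. The rule of Zhang et al. (2002, equation 3), which we call the *sum rule*, is

$$\hat t\in\arg\max_t\sum_{i=1}^m p_i(t).\tag{2}$$

To compare it with its alternatives, define a *path score* to be any strict total order on pairs $(t,p)$, where $t$ is a tag sequence and $p\in[0,1]^m$. The order may depend on $T$, $m$ and $a$, but it is fixed before the model is given. The decoder returns the sequence $t$ for which $(t,p(t))$ is highest. We place no limit on the cost of finding it.

Every numerical function of $(t,p)$, with a fixed rule for ties, gives a path score. Examples include the product, the smallest entry of $p$, any sum $\sum_i\phi(p_i)$, and log probability penalized by the variance of the $\log p_i$.

An *extended score* is defined in the same way, except that it sees $t$ and the entire distributions $P_i(\cdot\mid t)$. It can therefore use entropies, or the gaps between competing tags.

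## 4. The Sum Rule and General Path Scores

### 4.1 A Guarantee for the Sum

Put $L(t)=\sum_i(1-p_i(t))$. Appendix A shows that (1) implies

$$(1-a)R(t)\le L(t)\le(1+a)R(t)\qquad\text{for every }t.\tag{3}$$

For $a<1$, the sum rule therefore has ratio at most $(1+a)/(1-a)$. The same comparison holds within any set of candidates, such as the valid chunk sequences or an $n$-best list.

The argument also allows estimated probabilities that do not sum to one, such as the truncated Winnow outputs. Only the fitted estimates then need to have small influence. The true distribution may be arbitrary, and the estimation error enters additively.

### 4.2 A Matching Lower Bound

Fix $0<a<1$, a large $T$, and $m\ge T^2$. Appendix B constructs, for each path score, a model of influence at most $a$ on which

$$\frac{R(\hat t)}m\ge1-O_a(T^{-1}),\qquad \frac{R^*}m\le\frac{1-a}{1+a}+O_a(T^{-1/2}).\tag{4}$$

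Thus the decoder gets almost every tag wrong, although a fraction close to $2a/(1+a)$ can be predicted correctly. The memory of this model may be as long as the sentence.

A simple chain explains the constant when $a\le1/2$. There are two special tags $u,v$ and many filler tags. The probability of $u$ is $2a$ after a filler and $a$ otherwise. The probability of $v$ is $a$ after $v$ and zero otherwise. The fillers share the rest. Apart from the first position, the sequences $uu\cdots u$ and $vv\cdots v$ have the same profile. Yet $v$ never occurs, while the marginal probability of $u$ tends to $2a/(1+a)$.

This example does not yet give a lower bound, because a score may prefer a third sequence. We could give that sequence's profile to $v$, but changing the model creates new profiles, which the score may prefer in turn.

We resolve this by finding a finite set of profiles that is closed under the construction. Any member can be given to an almost entirely wrong sequence, in a model all of whose profiles belong to the set. We then build the model around the member that the score ranks highest. The set is described by a flow condition, which records how earlier tags can supply probability to later ones.

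A simpler closed set gives the lower bound $1/(1-a)$, as $T,m\to\infty$, on first-order chains. That bound also holds for extended scores.

## 5. Decoding with Few Evaluations

For a model of order $c$, dynamic programming solves (2) with $O(T^{c+1}m)$ probability evaluations. Zhang et al. use only $Tm$, by evaluating each position in the context of the best partial sequence. When all tag sequences are valid, their procedure is greedy decoding.

More generally, a *width-$k$ decoder* is a deterministic procedure that holds at most $k$ prefixes at each position. It obtains the next-tag distribution for each of them, and then chooses at most $k$ one-tag extensions to keep. At the end it may output any sequence. It uses at most $kTm$ evaluations.

Consider the following *apportionment decoder*. It maintains a list of $k$ prefixes, initially all empty, with repetitions allowed. At position $i$ it does the following.

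1. Average the $k$ next-tag distributions to obtain $q_i$.
2. Output a tag $\hat t_i$ that maximizes $q_i$.
3. Extend every prefix by one tag, using each tag $s$ with $q_i(s)>0$ at least $\lceil(k+1)q_i(s)\rceil-1$ times.

The required counts are integers whose sum is less than $k+1$, so the last step is possible. This is the Droop quota from proportional representation (see Balinski and Young, 1982). The same threshold $1/(k+1)$ underlies the frequent-items algorithm of Misra and Gries (1982).

Appendix D shows that this decoder has a bounded ratio for $a<k/(k+1)$, and that no width-$k$ decoder does for $a>k/(k+1)$. Ordinary beam search, with either sums or products, has an unbounded ratio for every $a>1/2$ at every fixed width.

## 6. Comparison with Other Methods

Table 1 collects the results. Appendix C proves the entry for the product, whose lower bound already holds on first-order chains.

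| Decoder | Worst-case ratio |
|---|---|
| Sum rule | exactly $(1+a)/(1-a)$ |
| Best path score | exactly $(1+a)/(1-a)$ |
| Best extended score | between $1/(1-a)$ and $(1+a)/(1-a)$ |
| Product (Viterbi), with $T$ tags | $\Theta_a(\log T)$ |
| Apportionment, if $b=a(k+1)/k<1$ | at most $(1+3b)/(1-b)$ |
| Any width-$k$ decoder, if $a>k/(k+1)$ | unbounded |
| Beam search of fixed width, if $a>1/2$ | unbounded |

Table 1: Ratios at influence at most $a$, where $0<a<1$. The worst case is over all lengths and, except in the product row, all tag sets.

The lower bounds concern deterministic decoders of the stated forms. Computing all marginals gives ratio one. A single random sample from the model has expected risk $\sum_i(1-\|\mu_i\|_2^2)\le2R^*$, by the argument of Cover and Hart (1967). Consequently, for $a>1/3$, every path score has a worse guarantee than one random sample, even with exhaustive search.

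We do not claim that a particular trained chunker has $a<1$; hard constraints between adjacent tags can violate this condition. Some such condition is necessary, however. Letting $a$ increase to one in (4) shows that no path score has a finite ratio over all models of influence at most one.

## 7. Conclusion

For influence $a<1$, with tag sets and memory unrestricted, the sum of conditional probabilities is a minimax path score. It attains the optimal ratio without knowing $a$. The one-context implementation is more fragile, and the number of prefixes needed for a bounded ratio grows like $1/(1-a)$.

We have not determined the exact minimax ratio for a fixed tag set, for a fixed Markov order, or for extended scores. In the last two cases, our bounds show that the sum rule is within a factor $1+a$ of optimal. The boundary case $a=k/(k+1)$ also remains open.

## Appendix A. The Guarantee for the Sum Rule

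The arguments here are contraction estimates in the tradition of Dobrushin (1970) and Marton (1996). Related bounds on the accumulation of local errors are used in imitation learning (Ross et al., 2011).

**Lemma 1** *If a model has influence at most $a$, then $\sum_i\mathrm{TV}(P_i(\cdot\mid t),\mu_i)\le aR(t)$ for every $t$. In particular, (3) holds.*

**Proof** We have $\mu_i=E\,P_i(\cdot\mid Y)$. By convexity and (1), the sum is at most $a\,E\,d(t,Y)$. It also bounds $|L(t)-R(t)|$. ∎

**Theorem 1** *Let $Y$ have arbitrary conditional distributions $P_i$. Let $f_i(s\mid t)$ be real-valued estimates that satisfy, for some $a<1$ and all $t,t'$,*

$$\sum_i\max_s|f_i(s\mid t)-f_i(s\mid t')|\le a\,d(t,t').$$

*Put $\epsilon=E\sum_i\max_s|f_i(s\mid Y)-P_i(s\mid Y)|$. If $\hat t$ maximizes $\sum_if_i(t_i\mid t)$ over a nonempty set $V$, then*

$$R(\hat t)\le\frac{1+a}{1-a}\min_{t\in V}R(t)+\frac{2\epsilon}{1-a}.$$

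**Proof** Let $L_f(t)=\sum_i(1-f_i(t_i\mid t))$. Then

$$L_f(t)-R(t)=E\sum_i\bigl[P_i(t_i\mid Y)-f_i(t_i\mid Y)\bigr]+E\sum_i\bigl[f_i(t_i\mid Y)-f_i(t_i\mid t)\bigr].$$

Hence $|L_f(t)-R(t)|\le\epsilon+aR(t)$. For every $t\in V$, it follows that

$$(1-a)R(\hat t)-\epsilon\le L_f(\hat t)\le L_f(t)\le(1+a)R(t)+\epsilon.\qquad∎$$

Under (1), we may take $f=P$ and $\epsilon=0$.

## Appendix B. Lower Bounds for All Scores

We begin with first-order chains, where the closed set of Section 4.2 is easy to describe. Write $\mathrm{Unif}$ for the uniform distribution on tags and $\delta_s$ for the point mass at $s$. Put $Q_s=(1-a)\mathrm{Unif}+a\delta_s$.

**Theorem 2** *Fix $0<a<1$. For every extended score there is a first-order chain of influence at most $a$ on which $R(\hat t)/R^*\ge1/(1-a)-o(1)$ as $T,m\to\infty$.*

**Proof** Among the finitely many pairs of the form $(t,(Q_{s_1},\dots,Q_{s_m}))$, take the highest. Call its sequence $v$ and its indices $s_i$. Choose $u_i\ne v_i$.

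Let $P_i(\cdot\mid t)=Q_{s_i}$ if $i=1$ or $t_{i-1}=v_{i-1}$, and let it be $Q_{u_i}$ otherwise. The influence is at most $a$. Every candidate produces a pair of the stated form, and $v$ produces the highest one. Thus $\hat t=v$.

Put $y_i=\mu_i(v_i)$ and $y_0=1$. We have

$$y_i\le(1-a)/T+ay_{i-1},\qquad \mu_i(u_i)\ge a(1-y_{i-1}).$$

So $Z=\sum_{i=1}^my_i$ is at most $m/T+a/(1-a)$. Finally, $R(v)=m-Z$ and $R^*\le R(u)\le(1-a)m+a(1+Z)$. ∎

For the sharp bound, set

$$N=T-2,\qquad W=\lfloor aN\rfloor,\qquad J=\{N+1,\dots,m\},$$

and assume $W\ge1$ and $m>N$. Positions $1,\dots,N$ are called *initial*. All probabilities will be multiples of $1/N$.

A *supply graph* is a simple directed graph on the positions in which each edge $j\to i$ has $j<i$ and $i\in J$, all out-degrees are at most $W$, and all in-degrees are at most $N$. A vector $g\in\{0,\dots,N\}^J$ is *feasible* if it lists the in-degrees of a supply graph. For $I\subseteq J$, put

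$$\kappa_j(I)=\min\bigl(W,\ |\{i\in I:i>j\}|\bigr).$$

The next lemma is a standard flow criterion for degree sequences, as in Gale (1957).

**Lemma 2** *A vector $g\in\{0,\dots,N\}^J$ is feasible if and only if*

$$\sum_{i\in I}g_i\le\sum_{j=1}^m\kappa_j(I)\qquad\text{for all }I\subseteq J.\tag{5}$$

*If $g$ is feasible, some supply graph has at least $W(m-N)$ edges and has in-degree at least $g_i$ at each $i\in J$.*

**Proof** Join a source to each position $j$ with capacity $W$. For each $i\in J$, create a copy $i'$, join every $j<i$ to $i'$ with capacity one, and join $i'$ to a sink with capacity $g_i$. Among cuts whose sink side contains exactly the copies indexed by $I$, the least capacity is $\sum_{i\in J\setminus I}g_i+\sum_j\kappa_j(I)$. The integral max-flow min-cut theorem gives the first assertion.

For the second, start with an integral flow realizing $g$ and raise all sink capacities to $N$. Augment along simple paths until the flow is maximum. This never decreases the flow on an edge into the sink. The maximum is at least $W(m-N)$, since each $i\in J$ could be supplied by its $W$ immediate predecessors. ∎

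Write $y_+=\max(y,0)$. Call a profile $x/N$ *admissible* if $x\in\{0,\dots,N\}^m$, if $x_i\le1$ at initial positions, and if $((x_i-1)_+)_{i\in J}$ is feasible. The set of admissible profiles is finite and nonempty.

Given any sequence $v$ and any admissible profile $x/N$, we construct a model. At each position choose $u_i\ne v_i$. Call the other $N$ tags *fillers*, and fix an order on them. Apply Lemma 2 to $g_i=(x_i-1)_+$ to obtain a supply graph $H$ with at least $W(m-N)$ edges. Let $G$ be a subgraph of $H$ with in-degrees exactly $g_i$. For a sequence $t$, define

$$z_i=\min(x_i,1)+|\{j:\ j\to i\text{ in }G,\ t_j=v_j\}|,$$

$$n_i=|\{j\in J:\ j\to i\text{ in }H,\ t_j\text{ is a filler}\}|.$$

Note that $z_i\le x_i\le N$. For $i\in J$, set

$$P_i(v_i\mid t)=\frac{z_i}N,\qquad P_i(u_i\mid t)=\frac{\min(W+n_i,\ N-z_i)}N,\tag{6}$$

and give probability $1/N$ to each of the first $(N-W-n_i-z_i)_+$ fillers. At an initial position, give probability $x_i/N=z_i/N$ to $v_i$ and probability $1/N$ to each of the first $N-x_i$ fillers. All other probabilities are zero. In both cases the total is one.

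**Lemma 3** *This model has influence at most $a$. The profile of $v$ is $x/N$, and the profile of every sequence is admissible.*

**Proof** Changing $t_j$ affects only the out-neighbors of $j$ in $H$, of which there are at most $W$. At such a position, a nonzero change in $(z_i,n_i)$ is, up to sign, $(1,0)$, $(1,-1)$ or $(0,1)$. In the first two cases only $v_i$ gains probability, and in the third only $u_i$ can gain. The gain is at most $1/N$. Thus the influence is at most $W/N\le a$.

Along $v$ we have $z_i=x_i$, which proves the second assertion.

Now fix any sequence $t$. Its profile entries are multiples of $1/N$, and they are at most $1/N$ at initial positions. It remains to verify (5) for $g'_i=(Np_i(t)-1)_+$.

If $|I|\le W$, each initial position has $\kappa_j(I)=|I|$. The right side of (5) is then at least $N|I|$, which suffices.

Suppose $|I|>W$. We charge the quantities $g'_i$, for $i\in I$, to positions as follows.

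- If $t_i$ is a filler, then $g'_i=0$ and there is no charge.
- If $t_i=v_i$, then $g'_i$ is at most the number of edges counted in $z_i$. Charge one unit to the tail of each such edge.
- If $t_i=u_i$, then $g'_i\le W+n_i$. Charge $W$ units to $i$ itself, and one unit to the tail of each edge counted in $n_i$.

Let $c_j$ be the total charge to $j$, so that $\sum_{i\in I}g'_i\le\sum_jc_j$. A position with $t_j=u_j$ is never the tail of a counted edge. Hence $c_j\le W$ for all $j$. A position outside $I$ is charged only for edges to distinct later members of $I$, so it satisfies $c_j\le\kappa_j(I)$.

It is therefore enough to compare the two sums over $K=I\cup\{1,\dots,N\}$. The last $W$ members of $I$ have $\kappa$-values $W-1,\dots,0$, and all other members of $K$ have value $W$. Thus

$$\sum_{j\in K}\kappa_j(I)=W|K|-\frac{W(W+1)}2.$$

Let $K'\subseteq K$ consist of the initial positions and those $i\in I$ with $t_i=v_i$. It has at least $N\ge W$ members. A member of $K'$ is charged only for edges to later members of $K'$; here we use that $n_i$ does not count initial positions. The last $W$ members of $K'$ therefore have charges at most $W-1,\dots,0$. It follows that

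$$\sum_{j\in K}c_j\le W|K|-\frac{W(W+1)}2,$$

and (5) holds. ∎

**Lemma 4** *Let $\alpha=W/N$ and $Z=\sum_i\mu_i(v_i)$. In the constructed model, $Z\le m/(N(1-a))$ and*

$$R(u)\le\frac{1-\alpha}{1+\alpha}\,m+3N+2Z+\frac m{2\sqrt N}.$$

**Proof** Evaluate $z_i$ and $n_i$ along $Y$. The out-degree bound gives $Z=\sum_iE z_i/N\le m/N+\alpha Z$, which proves the first claim.

For $j\in J$, let $F_j$ indicate that $Y_j$ is a filler. Its conditional mean given the past is at most $1-\alpha$. Since $n_i$ is a sum of at most $N$ of these indicators,

$$n_i\le N-W+M_i,$$

where $M_i$ is a sum of at most $N$ martingale differences, each of variance at most $1/4$. Hence $E(W+n_i-N)_+\le E|M_i|\le\sqrt N/2$.

The numerator of $P_i(u_i\mid Y)$ in (6) is at least $W+n_i-(W+n_i-N)_+-z_i$. Therefore

$$\mu_i(u_i)\ge\alpha+\frac{En_i}N-\frac1{2\sqrt N}-\mu_i(v_i)\qquad(i\in J).\tag{7}$$

Since $H$ has at least $W(m-N)$ edges, its out-degrees fall short of $W$ by at most $WN$ in total. Thus

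$$\sum_{i\in J}n_i\ge W\sum_{j\in J}F_j-WN.$$

Put $U=\sum_i\mu_i(u_i)$. Then $E\sum_{j\in J}F_j\ge m-N-U-Z$. Summing (7) gives

$$U\ge\alpha(m-N)+\alpha(m-N-U-Z)-W-\frac m{2\sqrt N}-Z.$$

Consequently $(1+\alpha)U\ge2\alpha m-3N-2Z-m/(2\sqrt N)$. The result follows from $R(u)=m-U$. ∎

**Theorem 3** *For each $0<a<1$ there is a constant $C_a$ with the following property. If $T\ge C_a$ and $m\ge T^2$, then for every path score there is a model of influence at most $a$, of unrestricted Markov order, with $R^*>0$ and*

$$\frac{R(\hat t)}{R^*}\ge\frac{1+a}{1-a}-\frac{C_a}{\sqrt T}.$$

**Proof** Among the finitely many pairs consisting of a sequence and an admissible profile, let $(v,x/N)$ be the highest. Construct its model. By Lemma 3, every candidate produces one of these pairs, and $v$ produces the highest. Thus $\hat t=v$.

We have $R(v)=m-Z$, $R^*\le R(u)$, $a-1/N\le\alpha\le a$, and $N/m\le1/T$. Lemma 4 now gives (4), and hence the stated ratio. Finally, $R^*>0$ because no tag has probability above $1/N$ at the first position. ∎

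Together, Theorems 1 and 3 identify the minimax ratio of path scores as $(1+a)/(1-a)$.

The zero probabilities in the construction are inessential. Mixing each conditional distribution with $\mathrm{Unif}$, with weight $m^{-2}$, does not increase the influence and changes every risk by at most one. It transforms profiles by a fixed injective map, so we can apply the proof to the order composed with that map.

## Appendix C. The Most Probable Sequence

**Theorem 4** *Fix $0<a<1$, and let $\hat t$ be a most probable sequence. If the influence is at most $a$ and $T\ge2/(1-a)$, then*

$$R(\hat t)\le\frac{20\ln T}{(1-a)^2}R^*.$$

*As $T\to\infty$, there are first-order chains of influence at most $a$ with $R(\hat t)/R^*\ge(1-o(1))\ln T/\ln(1/a)$.*

**Proof** Let $t^*$ minimize the risk. Construct $t$ from left to right, taking $t_i=t_i^*$ if $P_i(t_i^*\mid t)\ge1/T$ and a most probable tag otherwise. Every $p_i(t)$ is at least $1/T$.

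Let $n=d(t,t^*)$. At each of these $n$ positions, $1-P_i(t_i^*\mid t)\ge(1+a)/2$. Lemma 1 gives

$$\frac{1+a}2\,n\le R^*+aR(t)\le R^*+a(R^*+n).$$

Thus $n\le4R^*/(1-a)$ and $R(t)\le5R^*/(1-a)$. By convexity, $-\ln p\le2(1-p)\ln T$ on $[1/T,1]$. Using (3) and $1-p\le-\ln p$, we obtain

$$(1-a)R(\hat t)\le L(\hat t)\le-\ln\Pr(Y=\hat t)\le-\ln\Pr(Y=t)\le2L(t)\ln T\le4R(t)\ln T.$$

This proves the upper bound.

For the lower bound, put $\theta=1/\ln T$, and let $m$ be the largest integer with $\theta a^{m-1}\ge1/T$. Then $m=(1-o(1))\ln T/\ln(1/a)$. Before position $m$, only two tags $u,v$ have positive probability. At the first position, $v$ has probability $\theta$. At positions $1<i<m$, it has probability $a$ after $v$ and zero after any other tag. The last distribution is $Q_v$ after $v$ and uniform otherwise. The influence is at most $a$.

The constant sequence $v$ has probability greater than $1/T$. Every other possible sequence has a last conditional probability of at most $1/T$. So the constant sequence is the unique mode. Since $\mu_i(v)=\theta a^{i-1}$ for $i<m$,

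$$R(\hat t)\ge m-1-\frac\theta{1-a},\qquad R^*\le1+\frac\theta{1-a}.\qquad∎$$

## Appendix D. Decoders of Bounded Width

**Theorem 5** *Fix an integer $k\ge1$.*

*(i) If $b=a(k+1)/k<1$, the apportionment decoder has ratio at most $(1+3b)/(1-b)$ on all models of influence at most $a$.*

*(ii) If $a>k/(k+1)$, then for every width-$k$ decoder there are arbitrarily long models of influence at most $a$, with $k+1$ tags and Markov order $O_{a,k}(1)$, on which $R^*=O_{a,k}(1)$ and $R(\hat t)=\Omega_{a,k}(m)$.*

**Proof** (i) Let $\bar R$ be the average risk of the $k$ completed prefixes, and put $D=\sum_i\mathrm{TV}(q_i,\mu_i)$. Convexity and Lemma 1 give $D\le a\bar R$.

At position $i$, at most $(k+1)(1-q_i(s))$ prefixes receive a tag other than $s$. Averaging over $s$ drawn from $\mu_i$ yields

$$\bar R\le\frac{k+1}k\sum_i\bigl(1-\langle\mu_i,q_i\rangle\bigr).$$

Let $e_i=1-\max_s\mu_i(s)$. Since $\mu_i$ takes values in $[0,1]$,

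$$\langle\mu_i,q_i\rangle\ge\|\mu_i\|_2^2-\mathrm{TV}(q_i,\mu_i)\ge1-2e_i-\mathrm{TV}(q_i,\mu_i).$$

Hence $D\le b(2R^*+D)$, or $D\le2bR^*/(1-b)$. Because $\hat t_i$ maximizes $q_i$, we have $\max_s\mu_i(s)-\mu_i(\hat t_i)\le2\,\mathrm{TV}(q_i,\mu_i)$. Thus $R(\hat t)\le R^*+2D$, which gives the claim.

(ii) Put $\gamma=k/(k+1)$, and choose an integer $r$ with $(r+1)\gamma/r\le a$. Take $m$ to be a multiple of $r+1$. Divide the positions into blocks, each consisting of $r$ *carrier* positions followed by one *test* position.

Run the decoder on the model with independent uniform tags, and let $\hat t$ be its output. At each carrier $j$, choose a tag $h_j$ that ends none of the retained prefixes of length $j$. No later prefix has $h_j$ at position $j$ either. At each test position, choose $h_j\ne\hat t_j$.

Define a new model by

$$P_i(\cdot\mid t)=(1-\lambda)\mathrm{Unif}+\lambda\delta_{h_i},$$

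where $\lambda$ is the fraction of carriers in the preceding block at which $t$ agrees with $h$. In the first block, set $\lambda=0$. The influence is at most $(r+1)\gamma/r\le a$. Every prefix from the original run has $\lambda=0$, so the decoder repeats that run and returns $\hat t$.

By induction, a position in block $\ell$ differs from $h$ with probability $\gamma^\ell$. Therefore

$$R^*\le R(h)\le(r+1)k,\qquad R(\hat t)\ge d(\hat t,h)-R(h)\ge\frac m{r+1}-(r+1)k.\qquad∎$$

Ordinary beam search retains the $k$ extensions with the largest score $\sum_i\phi(p_i)$ and returns its best complete sequence.

**Theorem 6** *Fix $a>1/2$ and $k\ge1$, and let $\phi$ be strictly increasing on $(0,1)$. There are arbitrarily long two-tag models of influence at most $a$ and Markov order $O_{a,k}(1)$ on which $R^*=O_{a,k}(1)$, while beam search has risk $m-O_{a,k}(1)$.*

**Proof** Choose $\beta>1/2$ and an integer $r>k$ such that $a'=\beta r/(r-k)<\min(a,1)$. Use tags $0,1$ and blocks of length $r$. In the first block, tag $0$ has probability $\beta$. In later blocks it has probability $\beta\min(1,\zeta/(r-k))$, where $\zeta$ is the number of zeros in the preceding block.

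The influence is at most $a'$. The expected number of zeros in block $\ell$ is at most $r(a')^\ell$, so the all-one sequence has bounded risk.

We claim that the beam is always closed under changing ones to zeros. Suppose this holds at some position. A member with $j$ ones then forces $2^j\le k$, so it has at most $k$ ones. Tag $0$ therefore has probability $\beta$ throughout this prefix and at the next position. The extensions form a set closed under changing ones to zeros, and their scores decrease strictly with the number of ones. The retained extensions are thus closed as well, however ties are broken.

The all-zero sequence is consequently retained and has the best final score. Its risk is $m$ minus the risk of the all-one sequence. ∎
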